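# Is NMPC Necessary? A Converse to the Decoupling Principle under Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under noise of small intensity $\epsilon$, one optimal plan with linear perturbation feedback (T-PFC) is within $O(\epsilon^4)$ of the optimal stochastic cost, provided that the plan is unique and its Riccati equation does not blow up. Nonlinear model predictive control (NMPC) can be run without either condition, so one might expect it to stay near-optimal where they fail. We prove that it does not. We consider unconstrained, finite-horizon, continuous-time control-affine problems with quadratic control cost and additive noise in every state. The data are smooth and bounded, with bounded derivatives, and the system is either analytic or fully actuated. At every initial state where one of the two conditions fails, the regret of exact shrinking-horizon NMPC exceeds $\epsilon^2/\log^N(1/\epsilon)$, for some $N$, along a sequence $\epsilon\to0$. Hence, if NMPC is near-optimal to any order above two, then T-PFC is near-optimal to order four without replanning. For uniformly fully actuated systems, a single plan attains every order up to four that NMPC attains, up to a logarithmic factor.

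## I. INTRODUCTION

A robot with a deterministic trajectory optimizer can cope with noise in two ways. It can call the optimizer again from each state that it visits, as NMPC does. Or it can call the optimizer once and correct deviations with a precomputed linear law. Parunandi and Chakravorty [1] developed the second approach under the name T-PFC. Assuming a smooth deterministic cost-to-go, they derived a decoupling principle by which T-PFC is near-optimal to third order. Their simulations showed almost no loss relative to NMPC, and they ended by asking whether NMPC is necessary.

Upper bounds that assume smoothness cannot settle this question. The cost-to-go is not smooth where two routes around an obstacle cost the same, nor at conjugate points, where the T-PFC gain does not exist. These initial states form a null set. They are, however, the states where the argument for replanning is strongest, since a linear law cannot change routes and NMPC can. What is missing is a lower bound for NMPC at such states.

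Under the assumptions of Section III, which allow any degree of underactuation when the data are analytic, this paper establishes three results.

(a) We characterize the initial states at which NMPC is near-optimal beyond second order. They are exactly those with a unique optimal plan and no conjugate point.

(b) We deduce a gap in the possible orders. Any order above two for NMPC implies order four, both for NMPC and for T-PFC.

(c) For uniformly fully actuated systems, we deduce that replanning does not improve the order of optimality at any initial state, as far as order four and up to a logarithm.

## II. RELATED WORK

Fleming [2] expanded the optimal stochastic cost in powers of the noise inside regions of strong regularity; see also [3]. Fourth-order near-optimality of the deterministic feedback law was developed for NMPC in [4] and [5], and for linear perturbation feedback in [6]. The linear law itself is the classical neighboring-extremal controller [7]. These results rely on regularity of the cost-to-go, which does not follow from smoothness of the data (Section VI). Recent work on replanning schedules bounds the cost of reusing a plan from above [8], [9].

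The singularities of the cost-to-go are described in [10]. For uniformly convex Hamiltonians, Chaintron and Daudin [11] and Cirant and Goffi [12] proved that the stochastic and deterministic optimal costs differ by $O(\epsilon^2\log(1/\epsilon))$ everywhere. That estimate compares two optimal values and gives no lower bound on the loss of a controller.

Theorem 1(i) and Proposition 2 below are versions of these known upper bounds, proved here for completeness. The new result is Theorem 1(ii). To our knowledge, it is the first proof that strong regularity is *necessary* for near-optimality of the deterministic feedback law at a given initial state. Its induction over scales follows the pattern of improvement-of-flatness arguments in regularity theory, such as [13].

## III. PROBLEM FORMULATION AND PRELIMINARIES

### A. System description

The state $x_t\in\mathbb R^n$ and the control $u_t\in\mathbb R^{n_u}$ obey
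$$dx_t=\big(f(x_t)+g(x_t)u_t\big)dt+\epsilon\,dw_t,\qquad 0\le t\le T,$$
where $w$ is a standard Brownian motion in $\mathbb R^n$. This is the continuous-time model of [1]. The matrix $g$ may have any rank.

### B. Stochastic optimal control problem

Given $x_0$, the problem is to minimize
$$\mathbb E\Big[\int_0^T L(x_t,u_t)\,dt+\phi(x_T)\Big],\qquad L(x,u)=l(x)+\tfrac12|u|^2,$$
over square-integrable progressively measurable controls, on any filtered space carrying $w$. A positive definite control weight can be absorbed into $g$. Throughout, $f,g,l,\phi$ are smooth and bounded, with bounded derivatives of every order.

The *regret* of a controller is its expected cost minus this infimum. We write $V(t,x)$ for the optimal cost-to-go when $\epsilon=0$. With $H(x,p)=l+p\cdot f-\frac12|g^\top p|^2$,
$$L(x,u)+p\cdot(f+gu)=H(x,p)+\tfrac12|u+g^\top p|^2. \tag{1}$$
Positive constants $c,C$ may change from line to line.

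### C. Definitions

**Plans.** Deterministic optimal controls exist and satisfy the minimum principle. A control that costs at most $V(t,x)+1$ from $(t,x)$ has uniformly bounded $L^2$ norm. By Gronwall's inequality, its costate is then bounded by a constant $K$. Let sat be the projection onto the ball of radius $U=(K+1)\sup|g|$.

For $\alpha\in\mathbb R^n$, the *plan* $\alpha$ is the solution $(X_\alpha,P_\alpha,u_\alpha)$ on $[0,T]$ of
$$\dot X=f+gu,\qquad \dot P=-\nabla l-\big[\partial_x(f+gu)\big]^\top P,\qquad u=\operatorname{sat}(-g^\top P),$$
with $X(T)=\alpha$ and $P(T)=\nabla\phi(\alpha)$. The derivative $\partial_x$ is taken at fixed $u$. Every optimal control from $(t,x)$ is the restriction of a plan, which we call *optimal at* $(t,x)$. Saturation serves only to define all plans on the whole interval.

A plan is *free* if $|P_\alpha|<K+1$ on $[0,T]$. Free plans are unsaturated and smooth in $(t,\alpha)$, with uniformly bounded derivatives. There is a $t_0>0$ such that every plan optimal at a time $t\le t_0$ is free. We write $\partial X,\partial P$ for Jacobians in $\alpha$.

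**NMPC.** Fix any Borel choice $\alpha(t,x)$ of a plan optimal at $(t,x)$. NMPC is the feedback law $\pi(t,x)=u_{\alpha(t,x)}(t)$. Thus it replans continuously over the remaining horizon. Since $\pi$ is bounded, the closed loop has a unique weak solution. Its regret from $x_0$ is denoted by $\mathcal R(\epsilon)$. We write $(X^x,P^x,u^x)$ for the plan $\alpha(0,x)$.

**T-PFC.** Along an optimal plan $(\bar x,\bar p,\bar u)$ from $(0,x_0)$, consider the Riccati equation
$$\dot\Pi+H_{xx}+H_{xp}\Pi+\Pi H_{px}-\Pi gg^\top\Pi=0,\qquad \Pi_T=\nabla^2\phi(\bar x_T). \tag{2}$$
Its solution is $\Pi=\partial P(\partial X)^{-1}$, and it exists on $[0,T]$ exactly when $\partial X$ is invertible there. With $\delta x=x_t-\bar x_t$, T-PFC applies
$$u_t=\bar u_t-g(\bar x_t)^\top\Pi_t\,\delta x-\big(Dg(\bar x_t)\,\delta x\big)^\top\bar p_t$$
and never replans.

**Regular states.** The state $x_0$ is *regular* if its optimal plan is unique and (2) has a solution on $[0,T]$. Otherwise it is *singular*.

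**Finite contact.** The problem has *finite contact* at $x_0$ if both of the following hold.

- No two distinct optimal controls from $(0,x_0)$ agree to infinite order at $t=0$.
- At an optimal plan, if $e\ne0$ and $\partial X(0)e=0$, then $t\mapsto\partial_\alpha u_\alpha(t)e$ does not vanish to infinite order at $t=0$.

Finite contact holds if $f,g,l$ are real-analytic near the optimal trajectories from $x_0$. Indeed, the controls and their variations are then analytic in $t$, and the initial state and the control together determine $\alpha$. It also holds if $g(x_0)$ has rank $n$, because then $u(0)$ determines $P(0)$.

### D. Three facts about plans

Let $J_\alpha(t)$ be the cost of plan $\alpha$ on $[t,T]$, and set
$$Q_\alpha(t,x)=J_\alpha(t)+P_\alpha(t)\cdot(x-X_\alpha(t))+M|x-X_\alpha(t)|^2 .$$

**Lemma 1.** *For a sufficiently large constant $M$:*

*(i) $Q_\alpha(t,x)\ge V(t,x)+|x-X_\alpha(t)|^2$, and $Q_\alpha(t,x)=V(t,x)$ if $\alpha$ is optimal at $(t,x)$.*

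*(ii) If $\alpha$ is free, or if $Q_\alpha(t,x)\le V(t,x)+1$, then $|\partial_tQ_\alpha+H(x,\nabla Q_\alpha)|\le C|x-X_\alpha(t)|^2$.*

*(iii) If $\alpha$ is free, then $\nabla_\alpha Q_\alpha=(\partial P-2M\partial X)^\top(x-X_\alpha)$.*

*Proof.* The noise-free cost of applying $u_\alpha$ from $(t,x)$ has a bounded Hessian in $x$. At $X_\alpha(t)$ it has value $J_\alpha(t)$ and gradient $P_\alpha(t)$. For large $M$, this cost is therefore at most $Q_\alpha-|x-X_\alpha|^2$. This proves (i), and shows that in both cases of (ii) the plan is unsaturated at time $t$.

For an unsaturated plan, put $d=x-X_\alpha$. Then $\partial_tQ_\alpha=-H-H_x\cdot d-2MH_p\cdot d$, with $H$ and its derivatives evaluated at $(X_\alpha,P_\alpha)$. Expanding $H(X_\alpha+d,P_\alpha+2Md)$ gives (ii). Stationarity of the control gives $\nabla_\alpha J_\alpha=(\partial X)^\top P_\alpha$, and (iii) follows. ∎

By (i), $V$ is Lipschitz in $x$. The next lemma says that a later optimal plan, extended backward, fits the controls already applied about as well as the initial plan does.

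**Lemma 2.** *Let $s$ be small, and let $z$ be a noise-free trajectory on $[0,s]$ with control $a$, $|a|\le U$. If $\alpha$ is optimal at $(0,z_0)$ and $\alpha'$ is optimal at $(s,x)$, then*
$$\int_0^s|u_{\alpha'}-a|^2\le C\int_0^s|u_\alpha-a|^2+C|x-z_s|.$$

*Proof.* We may assume $|x-z_s|\le1$. For a free plan, put $d_t=|z_t-X(t)|$. By (1) and Lemma 1(ii),
$$\tfrac14|u-a|^2-Cd_t^2\ \le\ \tfrac{d}{dt}Q(t,z_t)+L(z_t,a_t)\ \le\ |u-a|^2+Cd_t^2 .$$
Gronwall's inequality gives $d_t^2\le C\min(d_0^2,d_s^2)+Cs\int_0^s|u-a|^2$.

Let $G=V(s,z_s)+\int_0^sL(z,a)-V(0,z_0)$. The upper bound for $\alpha$, together with Lemma 1(i), gives $G\le2\int_0^s|u_\alpha-a|^2$. For $\alpha'$ we have $Q_{\alpha'}(s,z_s)\le V(s,z_s)+C|x-z_s|$ and $Q_{\alpha'}(0,z_0)\ge V(0,z_0)$. The lower bound then gives $\frac18\int_0^s|u_{\alpha'}-a|^2\le G+C|x-z_s|$. ∎

**Lemma 3.** *For $0<t<T$, we have $\pi(t,X^x(t))=u^x(t)$, and every Borel set $Z$ satisfies*
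$$\operatorname{vol}\{x:X^x(t)\in Z\}\le C\operatorname{vol}Z .$$
*Along any plan optimal at time zero, $|\det\partial X(t)|\ge c\,|\det\partial X(0)|$ on $[0,T]$.*

*Proof.* Follow $u^x$ until time $t$, and then any plan $\alpha'$ optimal at $(t,X^x(t))$. The resulting control is optimal from $(0,x)$ and ends at $\alpha'$, so it is the plan $\alpha'$. Continuity of $u_{\alpha'}$ gives the first assertion. The same argument shows that $x\mapsto X^x(t)$ is injective.

Let $\alpha$ be optimal at time zero. The function $\alpha'\mapsto Q_{\alpha'}(t,X_\alpha(t))$ is minimal at $\alpha$. By Lemma 1(iii), its Hessian there is $(2M\partial X-\partial P)^\top\partial X$. Hence $\Pi=\partial P(\partial X)^{-1}\preceq2MI$ whenever $\partial X$ is invertible, and then
$$\tfrac{d}{dt}\log|\det\partial X|=\operatorname{tr}(H_{px}-gg^\top\Pi)\ge-C .$$
This proves the determinant bound. The volume bound follows by applying the area formula to $\alpha\mapsto X_\alpha(0)$ and $\alpha\mapsto X_\alpha(t)$, which are both injective on the selected plans. ∎

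In particular, a state with a unique optimal plan is singular only if $\partial X(0)$ is singular.

## IV. A CONVERSE DECOUPLING PRINCIPLE

**Theorem 1.** *Consider the problem of Sections III-A and III-B.*

*(i) If $x_0$ is regular, then NMPC and T-PFC both have regret $O(\epsilon^4)$.*

*(ii) If $x_0$ is singular and the problem has finite contact at $x_0$, then there are an $N<\infty$ and a sequence $\epsilon_k\to0$ such that*
$$\mathcal R(\epsilon_k)>\frac{\epsilon_k^2}{\log^N(1/\epsilon_k)} .$$

**Corollary 1.** *Under finite contact at $x_0$, the following are equivalent:*

1. *$x_0$ is regular.*
2. *$\mathcal R(\epsilon)=O(\epsilon^{2+\gamma})$ for some $\gamma>0$.*
3. *$\mathcal R(\epsilon)=O(\epsilon^4)$.*

*Each implies that T-PFC is well defined and has regret $O(\epsilon^4)$.*

The proof has three parts.

- *Small regret forces nearby plans to agree.* This is Proposition 1, the main estimate.
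- *Step A* treats regular states by a verification argument.
- *Step B* shows that nearby plans cannot agree at a singular state.

**Proposition 1.** *For each integer $q\ge9$ there is an $N=N(n,q)$ with the following property. Suppose that $\mathcal R(\epsilon)\le\epsilon^2/\log^N(1/\epsilon)$ for all small $\epsilon$. Then, as $h\to0$, there are sets $D_h\subset B(x_0,h)$ of relative volume $1-o(1)$ such that*
$$|u^x(s)-u^{x'}(s)|\le h^{1-4/q}\qquad\text{for } x,x'\in D_h,\quad 0\le s\le h^{4/q}.$$

The proof is in the Appendix, and it does not use finite contact. Its idea is as follows. A nearly optimal controller cannot save much effort by rescheduling its inputs. Its present input is therefore close to an extrapolation of its expected future inputs, which makes the feedback law nearly smooth at the scale of the noise. NMPC uses the same law at every noise level, so this smoothness passes from each scale to the next.

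Underactuation creates a difficulty, because the feedback law can be very large on thin sets. Lemma 2 shows that such inputs do not persist, and the extrapolation property then bounds their energy.

**Step A (proof of Theorem 1(i)).** By concatenation, the optimal plan is also unique at each $(t,\bar x_t)$. Compactness and the inverse function theorem show that $V$ is smooth in a tube around $\bar x$. There $\pi=-g^\top\nabla V$, and T-PFC is the linearization of $\pi$ along $\bar x$.

In a smaller tube, solve
$$\partial_t\theta+(f+g\pi)\cdot\nabla\theta+\tfrac12\operatorname{tr}\nabla^2V=0,\qquad\theta(T,\cdot)=0 .$$
Then $W=V+\epsilon^2\theta$ satisfies $\partial_tW+H(x,\nabla W)+\frac{\epsilon^2}2\operatorname{tr}\nabla^2W=O(\epsilon^4)$. For an arbitrary control, let $\zeta$ be the exit time from this tube, capped at $T$, and put $Y=\mathbb E\int_0^\zeta|u+g^\top\nabla W|^2dt$. Itô's formula gives
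$$\mathbb E\Big[\int_0^\zeta L\,dt+W(\zeta,x_\zeta)\Big]=W(0,x_0)+\tfrac12Y+O(\epsilon^4). \tag{3}$$
Gronwall's inequality and Gaussian tails give $\mathbb P(\zeta<T)\le CY+O(\epsilon^4)$.

After an exit, the conditional expected remaining cost is at least $V(\zeta,x_\zeta)-C\epsilon$. Indeed, on each path there are two possibilities. If $\int_\zeta^T|u|^2$ exceeds a large constant, the remaining cost exceeds $V$. Otherwise, deleting the noise changes that cost by at most $C\epsilon\sup_{s\ge\zeta}|w_s-w_\zeta|$. For small $\epsilon$, every control therefore costs at least $W(0,x_0)-C\epsilon^4$.

Both NMPC and T-PFC satisfy $|u_t-\bar u_t|\le C|x_t-\bar x_t|$, so $|x_t-\bar x_t|\le C\epsilon\sup|w|$. Exits then contribute an exponentially small cost. Inside the tube, $u+g^\top\nabla W=O(|x-\bar x|^2+\epsilon^2)$, so $Y=O(\epsilon^4)$. The claim follows from (3). ∎

**Step B (proof of Theorem 1(ii)).** In each of two cases we choose a vector $m\ne0$ and an integer $j\ge0$. We then take $q>8(j+1)$ and $N=N(n,q)$, and suppose that the conclusion fails for this $N$. Proposition 1 then applies.

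For small $h$, we can choose $\xi$ with $x_0\pm\xi\in D_h$ and $m\cdot\xi\le-|m|h/2$. Let $\alpha^\pm$ be the selected plans at $(0,x_0\pm\xi)$, with controls $u^\pm$ and initial costates $p^\pm$. Lemma 1(i), applied to these plans at $x_0$, gives
$$\Sigma:=V(0,x_0+\xi)+V(0,x_0-\xi)-2V(0,x_0)\ \ge\ -h|p^+-p^-|-2Mh^2. \tag{4}$$
Apply Taylor's theorem on $[0,h^{4/q}]$ and the equivalence of norms on polynomials of degree at most $j$. This gives
$$\max_{k\le j}\big|(u^+-u^-)^{(k)}(0)\big|\le Ch^{1-4(j+1)/q}+Ch^{4/q}\|u^+-u^-\|_{C^{j+1}}. \tag{5}$$
The first term on the right is $o(h^{1/2})$.

*Case 1: there are two optimal plans.* Their initial costates $p_1,p_2$ differ, and we take $m=p_1-p_2$. The pairs of optimal plans whose initial costates differ by at least $|m|/3$ form a compact set. By finite contact, we can choose $j$ so that no such pair has controls agreeing to order $j$ at zero.

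Use the first plan at $x_0+\xi$ and the second at $x_0-\xi$. Lemma 1(i) gives $\Sigma\le m\cdot\xi+2Mh^2$. By (4), $|p^+-p^-|\ge|m|/3$ for small $h$. Along a subsequence, $\alpha^\pm$ converge to plans optimal at $(0,x_0)$. By (5), their controls agree to order $j$, which is a contradiction.

*Case 2: the optimal plan $\bar\alpha$ is unique.* By Lemma 3, $\partial X(0)e=0$ for some $e\neq0$. Take $m=\partial P(0)e$, which is nonzero because the linearized Hamiltonian flow is invertible. By finite contact, we can choose $j$ so that
$$\alpha\mapsto\big(X_\alpha(0),u_\alpha(0),\dots,u_\alpha^{(j)}(0)\big)$$
has injective differential at $\bar\alpha$. Uniqueness gives $\alpha^\pm\to\bar\alpha$. Hence (5) yields
$$|\alpha^+-\alpha^-|\le o(h^{1/2})+o(1)|\alpha^+-\alpha^-| .$$
Thus $|p^+-p^-|=o(h^{1/2})$, and (4) gives $\Sigma\ge-o(h^{3/2})$.

On the other hand, $X_{\bar\alpha\pm se}(0)=x_0+O(s^2)$. By Lemma 1(iii), at $(0,x_0)$,
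$$Q_{\bar\alpha\pm se}=V+O(s^3),\qquad \nabla Q_{\bar\alpha\pm se}=\bar p_0\pm sm+O(s^2).$$
Using these two plans at $x_0\pm\xi$ gives $\Sigma\le-s|m|h+C(s^3+s^2h+h^2)$. Taking $s$ to be a small multiple of $h^{1/2}$ gives $\Sigma\le-ch^{3/2}$, again a contradiction. ∎

## V. FULLY ACTUATED SYSTEMS

Under uniform full actuation, NMPC at a singular state has no better order than a controller that never observes the state. The required upper bound is a variant of [11], [12]. Our proof uses exponential weights, an idea from online prediction [14].

**Proposition 2.** *Suppose that $gg^\top\succeq c_0I$ everywhere, with $c_0>0$. From any $x_0$, executing a deterministic optimal control in open loop has regret $O(\epsilon^2\log(1/\epsilon))$.*

*Proof.* The noise-free cost of that control has a bounded Hessian in the state. By Itô's formula, its expected cost is at most $V(0,x_0)+C\epsilon^2$.

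To bound the optimal cost from below, put $b=\epsilon^2/c_0$ and
$$W=-b\log\int_{\mathbb R^n}e^{-Q_\alpha/b}d\alpha .$$
Let $\langle\cdot\rangle$ and Var denote mean and total variance for the probability density proportional to $e^{-Q_\alpha/b}$. Differentiation gives
$$\begin{aligned}\partial_tW+H(x,\nabla W)+\tfrac{\epsilon^2}2\operatorname{tr}\nabla^2W={}&\langle\partial_tQ+H(x,\nabla Q)\rangle+nM\epsilon^2\\&+\tfrac12\operatorname{Var}(g^\top\nabla Q)-\tfrac{c_0}2\operatorname{Var}(\nabla Q).\end{aligned}$$
The second line is nonnegative. Also, $\partial_tQ+H\ge-C(Q-V)$ for every plan. When $Q-V\le1$ this is Lemma 1. Otherwise it follows from the crude bound $|\partial_tQ+H|\le C(1+|x-X_\alpha|^2)$.

Put $Z(b)=\int e^{-(Q_\alpha-V)/b}d\alpha$. Lipschitz dependence on $\alpha$ near an optimal plan gives $Z(b)\ge cb^n$. Lemma 1(i) and $|X_\alpha-\alpha|\le C$ give $Z(b)\le Z(2b)\le C$. So $|W-V|\le Cb\log(1/b)$, and Jensen's inequality gives
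$$\langle Q-V\rangle\le2b\log\frac{Z(2b)}{Z(b)}\le Cb\log(1/b).$$
In particular, $\nabla W$ is bounded. By Itô's formula and (1), every control costs at least $V(0,x_0)-C\epsilon^2\log(1/\epsilon)$. ∎

**Corollary 2.** *Suppose that $gg^\top\succeq c_0I$ everywhere, with $c_0>0$. Let $x_0$ be any state and let $p\le4$. If NMPC has regret $O(\epsilon^p)$, then a controller that plans only once has regret $O(\epsilon^p\log(1/\epsilon))$.*

*Proof.* For $p>2$, use Corollary 1. For $p\le2$, use Proposition 2. ∎

## VI. EXAMPLES AND DISCUSSION

### A. Single integrator

Take $n=n_u=1$, $f=l=0$, $g=1$, $\phi=\cos$ and $x_0=0$. Optimal endpoints minimize $\alpha^2/(2T)+\cos\alpha$, and $X_\alpha(0)=\alpha-T\sin\alpha$.

For $T<1$ the origin is regular, so NMPC and T-PFC have regret $O(\epsilon^4)$. For $T=1$ the optimal plan is unique but $\partial X(0)=0$. For $T>1$ there are at least two optimal plans. Thus, for every $T\ge1$, NMPC attains no order above two, while the open-loop plan attains order two up to a logarithm.

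### B. Double integrator

Take drift $(x_2,u)$, $l=0$, $\phi=\cos x_1$ and $x_0=0$. Optimal trajectories have $|x_2|\le2\sqrt T$, and we cut the drift off smoothly beyond a larger range. The optimal terminal position $a$ minimizes $3a^2/(2T^3)+\cos a$. The origin is regular exactly when $T^3<3$. By Corollary 1, this inequality is necessary and sufficient for NMPC to be near-optimal beyond second order.

### C. Discussion

**Limitations.** The lower bound holds along a sequence of noise levels and loses a power of the logarithm. It concerns continuous replanning with a globally optimal solver, over a fixed horizon. Hard constraints, a fixed sampling period, model error and moderate noise are not covered. At singular states of underactuated systems, we do not compare NMPC and single-plan controllers at orders of two or below.

**Is NMPC necessary?** In the setting of Corollary 1, it is not needed for the third-order near-optimality sought in [1], or for fourth order. Whenever NMPC achieves either, T-PFC achieves fourth order without replanning. Replanning may still change the constant in front of $\epsilon^4$.

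## VII. CONCLUSION

For unconstrained control-affine problems with additive noise and finite contact, the regularity condition behind the decoupling principle is necessary as well as sufficient for NMPC to be near-optimal beyond second order. Where it fails, continual deterministic replanning does not restore the lost order. It remains open whether the logarithm in Theorem 1(ii) can be removed, and whether the lower bound extends to every feedback law that does not depend on $\epsilon$.

## APPENDIX

**Proof of Proposition 1.** Put
$$\lambda=\log(1/h),\qquad\mu=\lambda^{-n-4},\qquad\rho=\mu^{2q},\qquad\delta=\rho^{4n+2q+4},$$
and define $N$ by $\delta^4=\lambda^{-N}$. Constants depend only on the data and on $q$. All estimates hold for small $h$, uniformly over the induction below.

Call a pair $(r,t)$ *admissible* if $r\le1$, $0<t\le(h^3r)^{1/q}$, and its *level* $r/\sqrt t$ is at least $h$. Let
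$$\nu(t)=\lambda^{-2n-3}\max\{0,\log_2(t/h^3)\}\le C\lambda^{-2n-2}.$$
We prove the following statement for every admissible pair.

> $\mathsf H(r,t)$: There is a Borel set $D\subset B(x_0,r)$, of relative volume at least $1-\nu(t)$, such that $\sup_{[0,t]}|u^x-u^{x'}|\le\delta r/t$ for all $x,x'\in D$.

The proposition follows from the case $(r,t)=(h,h^{4/q})$.

The statement is trivial if $\delta r/t\ge2U$, and this covers all levels above one. We may therefore suppose that $\delta r/t<2U$. By induction, we may also suppose that $\mathsf H$ holds for all admissible pairs of level at least $\sqrt2\,r/\sqrt t$. Set
$$\tau=t/\mu,\qquad R=r/\rho,\qquad\sigma=R/\sqrt\tau,\qquad\epsilon=\sigma/\lambda .$$
We have $h\le r/\sqrt t<2U\sqrt t/\delta$ and $t\le h^{3/q}$. Together with the hypothesis on $\mathcal R$, these give
$$t\ge2h^3,\quad h\le\sigma\le h^{1/q},\quad\tau\le\delta^4,\quad(4\tau)^{q+1}\le h^3\le\delta^4\sigma^2,\quad\mathcal R(\epsilon)\le\delta^4\sigma^2. \tag{6}$$
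Since $(h^3R)^{1/q}\ge t/\mu^2\ge4\tau$, the pairs $(\sigma\sqrt s,s)$ with $s\le4\tau$ are admissible. The induction hypothesis applies to them and to $(r,t/2)$.

We use the Remez inequality [15] in the following form. A polynomial of degree at most $q$ that is bounded by one on a quarter of an interval, in measure, is bounded by $C_q$ on the whole interval. Now let $d$ be the difference of the controls of two free plans. Taylor's theorem and (6) give
$$\sup_{[0,s']}|d|\le C(s'/s)^q\Big(\sup_E|d|+h^3\Big) \tag{7}$$
whenever $0<s\le s'\le4\tau$ and $E\subset[0,s]$ has measure at least $s/4$.

**Step 1: one nominal for all time scales.** Consider the sets given by $\mathsf H(\sigma\sqrt s,s)$ for $s=4\tau,2\tau,\tau,\dots$. Consecutive sets intersect, because each nearly fills its ball. Let $\hat u=u^x$ for some $x$ in the first set. Chaining through the intersections and summing a geometric series, we obtain for every $s\le4\tau$ a set $G_s\subset B(0,\sigma\sqrt s)$ such that
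$$\sup_{[0,s]}|u^{x_0+\xi}-\hat u|\le C\delta\sigma/\sqrt s\qquad(\xi\in G_s). \tag{8}$$
The complement of $G_s$ in that ball has relative volume at most $C\lambda^{-2n-2}$.

Let $\hat x$ be the noise-free trajectory from $x_0$ under $\hat u$. Let $\Phi_s$ be the fundamental matrix of its linearization, with $\Phi_0=I$. Run NMPC at noise $\epsilon$, in the filtration $\mathcal F_s$ generated by its state. Write $y_s=x_s-\hat x_s$ and $v_s=u_s-\hat u_s$.

Fix $s_0\in[h^3,2\tau]$ and put $\Delta=s_0/\lambda^2$. The windows
$$I_k=[s_0+k\Delta,\ s_0+(k+1)\Delta],\qquad0\le k\le\lceil\lambda\rceil,$$
lie in $[s_0,2s_0]$. Define
$$A=\{|y_{s_0}|\le\sigma\sqrt{s_0}/4\},\qquad\xi_s=\Phi_{s_0}^{-1}y_{s_0}+\epsilon\int_{s_0}^s\Phi^{-1}dw,\qquad\Xi=\sup_{[s_0,2s_0]}|\xi_s|,$$
$$\mathcal E_s=\int_{s_0}^s|v|^2,\qquad S_k=\mathbb E\big[1_A\,\mathcal E_{s_0+(k+1)\Delta}\big].$$
The inequalities of Gronwall and Doob give, for $s\in[s_0,2s_0]$,
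$$|y_s|^2\le C(\Xi^2+s_0\mathcal E_s),\qquad\mathbb E[1_A\Xi^2]\le C\sigma^2s_0. \tag{9}$$

**Step 2: the present input extrapolates the expected future inputs.** Fix $k<\lceil\lambda\rceil$. For $s\in I_k$, there is a kernel $\Gamma(s,s')$, supported on $s'$ in the second half of $I_{k+1}$, such that $|\Gamma|\le C/\Delta$ and $\int\Gamma(s,s')p(s')ds'=p(s)$ for every polynomial $p$ of degree at most $q$. One may take the Legendre reproducing kernel of that half-window. Put
$$\tilde v_s=\mathbb E\Big[\int\Gamma(s,s')v_{s'}ds'\,\Big|\,\mathcal F_s\Big].$$
We claim that
$$\mathbb E\Big[1_A\int_{I_k}|v-\tilde v|^2\Big]\le C(\delta^4\sigma^2+\tau S_{k+1}). \tag{10}$$

Let $\eta=1_A(v-\tilde v)$ on $I_k$, let $\eta_{s'}=-\int_{I_k}\Gamma(s,s')\eta_s\,ds$ on $I_{k+1}$, and let $\eta=0$ elsewhere. This process is bounded and adapted. On every path it is orthogonal to the polynomials of degree at most $q$. With $\chi^2=\int_{I_k}|\eta|^2$, we have
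$$\int|\eta|^2\le C\chi^2,\qquad\mathbb E\int v\cdot\eta=\mathbb E\chi^2,\qquad\Big|\int\hat u\cdot\eta\Big|\le Ch^3\chi .$$

Apply the control process $u-\vartheta\eta$ with the same noise, where $0<\vartheta\le1$. Adjoin $\int l$ to the state, and let $d$ be the resulting change in the augmented state. The noise cancels in $d$, and $|d|\le C\sqrt\Delta\,\chi$ on the two windows. Linearizing along $(\hat x,\hat u)$ gives
$$\dot d=\mathsf A_sd-\vartheta\,\mathsf B_s\eta+O\big((|y|+|d|+|v|)|d|+(|y|+|d|)|\eta|\big),$$
where $\mathsf A,\mathsf B$ are deterministic and have bounded derivatives of every order. In the variation-of-constants formula, the term containing $\mathsf B$ integrates $\eta$ against a smooth function. By orthogonality it is $O(h^3\chi)$. At the end of $I_{k+1}$, therefore,
$$|d|\le C\chi\,(\mathsf e+\Delta\chi),\qquad\mathsf e:=h^3+\sqrt\Delta\,\sup|y|+\Delta\|v\|_{L^2},$$
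where the supremum and the norm are over $I_k\cup I_{k+1}$. After that time the two control processes coincide, so $|d|$ grows by at most a constant factor.

The modified control is admissible, so it saves at most $\mathcal R(\epsilon)$. Hence
$$\vartheta\,\mathbb E\chi^2\le\mathcal R(\epsilon)+C(\vartheta^2+\Delta)\,\mathbb E\chi^2+C\,\mathbb E[\chi\mathsf e].$$
Fix a small constant $\vartheta$. Young's inequality gives $\mathbb E\chi^2\le C\mathcal R(\epsilon)+C\mathbb E[1_A\mathsf e^2]$. Now (6) and (9) imply (10).

**Step 3: a pathwise bound on the input.** Fix a sample path and a time $s\in[s_0,2s_0]$. Let $a$ equal $\hat u$ on $[0,s_0]$ and the realized control $u$ on $[s_0,s]$. Let $z$ be the noise-free trajectory under $a$ that starts from $x_0+\xi_s$ at time zero.

Both $x_s-\hat x_s$ and $z_s-\hat x_s$ have the linear approximation
$$\Phi_s\Big(\xi_s+\int_{s_0}^s\Phi^{-1}g(\hat x)v\Big).$$
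Their remainders are at most $C(\Xi+\int_{s_0}^s|v|)^2$, so $|x_s-z_s|\le C(\Xi^2+s_0\mathcal E_s)$.

Apply Lemma 2 to the plan $\alpha'=\alpha(s,x_s)$ used by NMPC. If $\xi_s\in G_{2s_0}$, then (8) gives
$$\int_0^s|u_{\alpha'}-\hat u|^2\le C(\delta^2\sigma^2+\mathcal E_s+\Xi^2).$$
On at least half of $[0,s]$, the integrand is at most twice its mean. By (7),
$$|v_s|^2\le\frac C{s_0}\big(\delta^2\sigma^2+\mathcal E_s+\Xi^2\big)\qquad\text{whenever }\xi_s\in G_{2s_0}. \tag{11}$$

**Step 4: the closed loop is nearly Gaussian.** We estimate $\mathbb E[1_A\int_{I_k}|\tilde v|^2]$ by splitting $v_{s'}$ according to the position of $\xi_{s'}$.

- The part with $\xi_{s'}\in G_{2s_0}$ contributes at most $C\lambda^{-2}(\delta^2\sigma^2+S_{k+1})$, by (9) and (11).
- Consider the part with $\xi_{s'}\in B(0,\sigma\sqrt{2s_0})\setminus G_{2s_0}$. Given $\mathcal F_s$, the variable $\xi_{s'}$ is Gaussian, with density at most $C(\epsilon^2\Delta)^{-n/2}=C\lambda^{2n}(\sigma^2s_0)^{-n/2}$. This event therefore has conditional probability at most $C\lambda^{-2}$. By the conditional Cauchy–Schwarz inequality, it contributes at most $C\lambda^{-2}S_{k+1}$.
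- On $A$, the variable $\xi_{s'}$ lies outside the ball with probability at most $Ce^{-c\lambda^2}$. Since $v$ is bounded, this part contributes at most $h^3$.

Together with (10), these bounds give $\mathbb E[1_A\int_{I_k}|v|^2]\le C\lambda^{-2}(\delta^2\sigma^2+S_{k+1})$. Summing over the windows $I_0,\dots,I_k$,
$$S_k\le\frac C\lambda\big(\delta^2\sigma^2+S_{k+1}\big).$$
We have $S_{\lceil\lambda\rceil}\le C$, and $C/\lambda\le e^{-4}$ for small $h$. Iterating backward leaves a remainder $O(h^4)$, so
$$S_1\le C\delta^2\sigma^2/\lambda. \tag{12}$$

Let $\zeta$ be the first time $s\ge h^3$ at which $|y_s|\ge\sigma\sqrt s/4$. As $s_0$ varies, $C\lambda^3$ windows $I_0$ cover $[h^3,2\tau]$. For each of them, $A$ holds if $\zeta>s_0$. Thus (12) gives
$$\mathbb E\int_0^{\zeta\wedge2\tau}|v|^2\le C\lambda^2\delta^2\sigma^2 .$$

The drift of $y$ is bounded, and is at most $C(|v|+|y|)$. By Girsanov's theorem, the relative entropy of the law of $y$ with respect to that of $\epsilon w$, up to time $\zeta\wedge2\tau$, is at most $C\lambda^4\delta^2$. Under the Brownian law, $\zeta\le2\tau$ has probability at most $C\lambda e^{-c\lambda^2}$. Pinsker's inequality yields
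$$\big\|\operatorname{Law}(y)-\operatorname{Law}(\epsilon w)\big\|_{TV}\le C\lambda^2\delta\qquad\text{on }[0,2\tau]. \tag{13}$$
In particular, $\mathbb P(A^c)\le C\lambda^2\delta$ for every $s_0$.

**Step 5: the feedback law is nearly Lipschitz.** Now take $s_0\in[\tau/2,\tau]$ and $k=0$. Put
$$\beta=\delta\sigma/\sqrt\tau,\qquad F(s,y)=\pi(s,\hat x_s+y)-\hat u_s,\qquad F^*=F\,1_{\{|F|\le\beta\delta^{-1/2}\}} .$$
Then $v_s=F(s,y_s)$. By (12), the time average of $\mathbb E[1_A|v|^2]$ over $I_1$ is at most $C\lambda\beta^2$. Since $|F^*|^2\le\beta^2/\delta$, (13) gives
$$\frac1\Delta\int_{I_1}\mathbb E|F^*(s',\epsilon w_{s'})|^2ds'\le C\lambda^2\beta^2. \tag{14}$$

For $s\in I_0$, define
$$\psi(s,y)=\int\Gamma(s,s')\,\mathbb EF^*\big(s',\,y+\epsilon(w_{s'}-w_s)\big)\,ds' .$$
If $|y|\le R/\lambda=\epsilon\sqrt\tau$, the Gaussian density in this formula is at most $C\lambda^n$ times that of $\epsilon w_{s'}$. Its standard deviation is at least $cR/\lambda^2$. Differentiating the density, and using Cauchy–Schwarz with (14), gives
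$$|\nabla_y\psi(s,y)|\le C\lambda^{3+n/2}\beta/R\qquad(|y|\le R/\lambda). \tag{15}$$

We pass from $v_s$ to $\psi(s,y_s)$ in three moves. Each error is measured in $L^1$ on $A$ and averaged over $s\in I_0$.

1. Replacing $v_s$ by $\tilde v_s$ costs at most $C\lambda\delta\beta$, by (10) and (12).
2. Replacing $F$ by $F^*$ inside $\tilde v_s$ costs at most $C\lambda\delta^{1/2}\beta$, because $|F-F^*|\le\delta^{1/2}|F|^2/\beta$.
3. Replacing the closed-loop conditional expectation by the Brownian one costs at most $C\lambda^2\delta^{1/2}\beta$. To see this, test the difference against an $\mathcal F_s$-measurable unit vector, and use (13) with the bound on $F^*$.

Partition $[\tau/2,\tau]$ into successive windows $I_0$, shortening the last one, and define $\psi$ on each. Let
$$Z=\big\{(s,y)\in[\tau/2,\tau]\times B(0,R/\lambda):\ |F-\psi|>\delta^{1/4}\beta\big\}.$$
By Markov's inequality and (13), the time average of $\mathbb P((s,\epsilon w_s)\in Z)$ is at most $C\lambda^2\delta^{1/4}$. The density of $\epsilon w_s$ is at least $cR^{-n}$ on this ball. Hence
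$$\operatorname{vol}Z\le C\lambda^2\delta^{1/4}\tau R^n. \tag{16}$$

**Step 6: closing the induction.** Let $D'$ be the set given by $\mathsf H(r,t/2)$. Put $s_1=\rho^2\tau$, so that $s_1\le t/2$ and $\sigma\sqrt{s_1}=r$. Then $D'$ meets $x_0+G_{s_1}$. By (8), every $x\in D'$ satisfies $\sup_{[0,s_1]}|u^x-\hat u|\le C\delta r/s_1$. By (7),
$$\tau\sup_{[0,\tau]}|u^x-\hat u|\le C\rho^{-2q-2}\delta r+C\rho^{-2q}\tau h^3\le r .$$
Gronwall's inequality now gives $|X^x(s)-\hat x_s|\le Cr\le R/\lambda$ for $s\le\tau$.

Remove from $D'$ the points $x$ for which $(s,X^x(s)-\hat x_s)\in Z$ on a set of times of measure greater than $\tau/8$. By Lemma 3 and (16), the removed points occupy a fraction of $B(x_0,r)$ that is at most
$$C\lambda^2\delta^{1/4}\rho^{-n}\le C\lambda^2\rho\le\lambda^{-2n-3}=\nu(t)-\nu(t/2).$$
The remaining set $D$ therefore has relative volume at least $1-\nu(t)$.

Let $x,x'\in D$. Both trajectories avoid $Z$ on a subset of $[\tau/2,\tau]$ of measure at least $\tau/4$. By Lemma 3, their controls are the values of $\pi$ along them. At those times, (15) gives
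$$|u^x-u^{x'}|\le2\delta^{1/4}\beta+C\lambda^{3+n/2}\rho\beta\le\frac C\lambda\cdot\frac{\delta r}t ,$$
since $\delta^{1/4}\le\rho$ and $\rho\beta=\mu\delta r/t$. Applying (7) once more, and using $r/t\ge h$, we obtain
$$\sup_{[0,\tau]}|u^x-u^{x'}|\le\frac C\lambda\cdot\frac{\delta r}t+Ch^3\le\frac{\delta r}t .$$
Since $t\le\tau$, this proves $\mathsf H(r,t)$ and completes the induction. ∎
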